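# Conformal e-prediction in the time domain

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online protocol, the e-values that a bounded conformal e-predictor assigns to the true labels are known to obey a strong law of large numbers and a law of the iterated logarithm. This paper removes the assumption of boundedness from both laws. The main result is a self-normalized upper law of the iterated logarithm, with a finite-sample version, for all conformal e-predictors and, more generally, for all square-integrable reverse martingale differences. Besides the iterated logarithm, its normalization contains the logarithm of the ratio of the expected to the observed variance. Both terms have the best possible coefficients, already for bounded predictors and coin tossing. In particular, the classical normalization, previously stated for this setting, is incorrect. We also find the best possible bound on the long-run average of conformal e-values in terms of their rate of growth.

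## 1 Introduction

A conformal e-predictor is valid at each step: under exchangeability, the e-value $E_n$ of the $n$th true label has expectation at most 1. Validity in the time domain, which concerns the sums $E_1+\dots+E_N$, is more delicate. The $E_n$ are dependent, and they have a martingale structure only when read backwards.

Time-wise validity was established by Vovk [14, Sect. 3 and Appendix A] for predictors bounded by a constant $C>1$. He proved that the long-run average of the $E_n$ is at most 1, and strengthened this to

$$
\limsup_{N\to\infty}\frac{\sum_{n=1}^N(E_n-1)}{\sqrt{2N\ln\ln N}}\le\sqrt{C-1}\quad\text{a.s.}\tag{1}
$$

He also showed that for an unbounded predictor the upper limit of the averages can be infinite. The inequality (1) has two limitations. Natural predictors, such as those based on reciprocals of estimated probabilities, need not be bounded. And $C-1$ is the worst-case variance, which can be far above the actual one.

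The obvious remedy for the second limitation is to normalize by $\sqrt{2A_N\ln\ln A_N}$, where $A_N$ is the accumulated conditional variance. The last proposition of [14, Appendix A] states such a law for bounded reverse martingale differences. We will see that it is false in this generality; the result (1) is not affected. The closest other results are the invariance principle of Cuny and Merlevède [2, Theorem 2.3] and the recent law of the iterated logarithm of Kumar and Tripathi [10, Theorem 2.2 and Proposition 4.1]. They give lower as well as upper bounds, but they require $A_N$ to be asymptotically deterministic and restrict the size of the summands. We consider upper bounds, which are what validity requires, and make neither assumption.

After the definitions in Sect. 2, we state the main result in Sect. 3. For every conformal e-predictor, the centred sum of the e-values is asymptotically at most

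$$
\sqrt{2V_N\left(\ln^+\frac{s_N^2}{V_N}+\ln\ln s_N^2\right)},\tag{2}
$$

where $V_N$ is a variance computed from the observed nonconformity scores and $s_N^2:=\mathbb E V_N\to\infty$. A second version of the bound does not involve the unknown $s_N^2$. Expressions of the form (2) go back to the work of Hanson and Russo [8] on lag sums, and they appear, with a deterministic sequence in place of $V_N$, as error terms in [2].

In Sect. 4 we show that (2) is attained for every limiting ratio of its two logarithmic terms. The examples are actual conformal e-predictors, which form a much narrower class than reverse martingale differences. Section 5 treats the strong law of large numbers, and Sect. 6 concludes. The main result is proved in the appendices.

## 2 Conformal e-values as backward differences

A *nonconformity e-measure* is a measurable rule that assigns to each finite sequence of observations the same number of nonnegative *scores*. The scores must average to at most 1, and permuting the observations must permute the scores in the same way. The rule, and the conformal e-predictor it defines, are *admissible* if the average is always 1.

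Throughout, the observations $Z_1,Z_2,\dots$ are exchangeable. Let $\alpha_{n,1},\dots,\alpha_{n,n}$ be the scores of $Z_1,\dots,Z_n$. The e-value of the $n$th true label is $E_n:=\alpha_{n,n}\in[0,n]$.

Let $\mathcal F_n$ be generated by the multiset of $Z_1,\dots,Z_{n-1}$ and by $Z_n,Z_{n+1},\dots$. These $\sigma$-algebras decrease and $E_n$ is $\mathcal F_n$-measurable. Given $\mathcal F_{n+1}$, the e-value $E_n$ is distributed as a score chosen at random from $\alpha_{n,1},\dots,\alpha_{n,n}$. In particular, $\bar\alpha_n:=\mathbb E(E_n\mid\mathcal F_{n+1})\le1$ is the average score.

For any decreasing sequence of $\sigma$-algebras $\mathcal F_n$, let us call $\eta_1,\eta_2,\dots$ *backward differences* if each $\eta_n$ is square-integrable and $\mathcal F_n$-measurable, and $\mathbb E(\eta_n\mid\mathcal F_{n+1})=0$. Set

$$
S_N:=\sum_{n=1}^N\eta_n,\qquad A_N:=\sum_{n=1}^N\mathbb E(\eta_n^2\mid\mathcal F_{n+1}),\qquad s_N^2:=\mathbb E S_N^2,
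$$

$$
V_N:=\sum_{n=1}^N\Bigl((\eta_n^+)^2+\mathbb E\bigl((\eta_n^-)^2\mid\mathcal F_{n+1}\bigr)\Bigr),
$$

where $x^\pm:=\max(\pm x,0)$. Then $\mathbb EV_N=\mathbb EA_N=s_N^2$. This way of combining observed and conditional squares is borrowed from the theory of forward martingales; see Delyon [4] and also [7].

For a conformal e-predictor we always take $\eta_n:=E_n-\bar\alpha_n\in[-1,n]$. Both $A_N$ and $V_N$ can then be computed from the scores, and

$$
\sum_{n=1}^N(E_n-1)\le S_N,\qquad V_N\le N+\sum_{n=1}^NE_n^2.\tag{3}
$$

## 3 Law of the iterated logarithm for conformal e-predictors

Both cases of the following theorem apply to every conformal e-predictor.

**Theorem 1.** *Let $\eta_n$ be backward differences, and let $16\le B_1\le B_2\le\cdots$ be constants. Suppose that either*

- *(a) $\gamma=1$ and $B_N\ge s_N^2$ for all $N$, or*
- *(b) $\gamma=1/2$, $B_N\ge N^2$ for all $N$, and $\eta_n\ge-1$ for all $n$.*

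*Set*

$$
L_N:=\gamma\ln^+\frac{B_N}{V_N}+\ln\ln B_N .
$$

*For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
S_N\le\sqrt{V_N\,(2H_N+11\ln H_N+50)}\quad\text{for all }N,\tag{4}
$$

*where $H_N:=L_N+\ln(1/\delta)$. If $B_N\to\infty$, then*

$$
\limsup_{N\to\infty}\frac{S_N}{\sqrt{2V_NL_N}}\le1\quad\text{a.s.}\tag{5}
$$

When $V_N=0$ we have $S_N\le0$, and we interpret the right-hand side of (4) and the ratio in (5) as 0. The proof is in Appendix B.

Case (a) gives (2). In case (b) with $B_N:=N^2\vee16$, everything in (4) is observable. Raising an alarm when (4) is first violated is therefore a sequential test of exchangeability of level $\delta$, whatever the predictor.

We will use two elementary facts. For $\ell\ge1$ and $\gamma\in(0,1]$,

$$
v\mapsto v\bigl(\gamma\ln^+(B/v)+\ell\bigr)\text{ is nondecreasing},\qquad v\ln^+(B/v)\le B/e.\tag{6}
$$

In the bounded case $V_N$ can be replaced by the more familiar $A_N$, unless the latter is very small.

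**Corollary 2.** *In case (a), suppose that $|\eta_n|\le C$ for a constant $C\ge1$ and that $B_N\to\infty$. Then*

$$
|V_N-A_N|=O\Bigl(\sqrt{(V_N+A_N+1)\ln B_N}\Bigr)\quad\text{a.s.}\tag{7}
$$

*Almost surely on the event $A_N/\ln B_N\to\infty$,*

$$
\limsup_{N\to\infty}\frac{|S_N|}{\sqrt{2A_N\bigl(\ln^+(B_N/A_N)+\ln\ln B_N\bigr)}}\le1 .
$$

*Proof.* The backward differences $\zeta_n:=(\eta_n^+)^2-\mathbb E((\eta_n^+)^2\mid\mathcal F_{n+1})$ have partial sums $V_N-A_N$. For each of the sequences $\pm\zeta_n$, the analogue of $V_N$ is at most $C^2(V_N+2A_N)$, and the analogue of $s_N^2$ is at most $C^2B_N$. Now (5) and (6) give (7). Hence $V_N\sim A_N$ on the stated event. The same is true for the sequence $-\eta_n$, and it remains to apply (5) to $\pm\eta_n$. ∎

The next corollary does not assume boundedness.

**Corollary 3.** *For any conformal e-predictor, almost surely,*

$$
\sum_{n=1}^NE_n^2=o\Bigl(\frac{N^2}{\ln\ln N}\Bigr)\ \Longrightarrow\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^NE_n\le1 .
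$$

*If $s_N^2=O(N)$, and in particular if $\sup_n\mathbb EE_n^2<\infty$, then*

$$
\limsup_{N\to\infty}\frac{\sum_{n=1}^N(E_n-1)}{\sqrt{2N\ln\ln N}}\le\sqrt{\limsup_{N\to\infty}\frac{V_N}N}\quad\text{a.s.}\tag{8}
$$

*Proof.* For the first statement use case (b) with $B_N:=N^2\vee16$. By (3), the antecedent gives $V_N=o(N^2/\ln\ln N)$, and so $V_NL_N=o(N^2)$. For the second use case (a) with $B_N$ a multiple of $N$. By (6), $V_NL_N\le O(N)+(1+o(1))V_N\ln\ln N$. ∎

The inequality (8) contains (1). Indeed, an admissible predictor bounded by $C$ has $A_N\le(C-1)N$, and $V_N=A_N+o(N)$ by (7). If the predictor is not admissible, apply the same argument to the larger variables $E_n+(C-E_n)(1-\bar\alpha_n)/(C-\bar\alpha_n)$, which lie in $[0,C]$ and have conditional mean 1.

## 4 Sharpness of the law of the iterated logarithm

In this section $\gamma:=1$ and $B_N:=s_N^2\vee16$. The observations $Z_n\in\{-1,1\}$ are independent tosses of a fair coin.

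**Theorem 4.** *Fix either (i) $\rho\in[0,\infty)$ or (ii) $\beta\in(0,1/2)$. There is an admissible conformal e-predictor, bounded by 2, for which $s_N\to\infty$ and the following holds almost surely. We have $A_N\to\infty$, and along a random sequence of $N$ tending to infinity,*

$$
S_N\sim\sqrt{2V_NL_N},\qquad V_N\sim A_N .
$$

*Along the same sequence,*

- *in case (i), $\ln^+(B_N/V_N)/\ln\ln B_N\to\rho$;*
- *in case (ii), $V_N=N^{1-2\beta+o(1)}$ and $L_N\sim\beta\ln N$.*

By the case $\rho=0$ and case (ii), the coefficient of neither term in $L_N$ can be reduced, even if the other term is multiplied by an arbitrarily large constant.

The idea is to let $S_N$ grow while the random walk $W_n:=Z_1+\dots+Z_n$ descends from a level $b$ to a much lower level $a$. Read backwards, the walk makes many failed attempts to climb from $a$ to $b$ before it succeeds. Read forwards, the successful attempt comes first, when the failed ones have not yet contributed to $V_N$.

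*Proof.* Set

$$
\text{(i)}\ \ T_k:=\lceil e^{k\ln^2k}\rceil,\ \ R_k:=k^{1+\rho};\qquad\text{(ii)}\ \ T_k:=2^{k!},\ \ R_k:=T_k^\beta .
$$

In both cases let

$$
b_k:=\lfloor\sqrt{T_k}/k\rfloor,\quad a_k:=\lfloor b_k/R_k\rfloor,\quad K_k:=a_k/2,\quad I_k:=(T_k,T_k+b_k^2].
$$

There is $k_0\ge3$ such that, for $k\ge k_0$,

$$
R_k\ge k,\qquad T_k\ge a_k^2\ge k^2T_{k-1}.\tag{9}
$$

Moreover,

$$
\ln T_k=o(K_k^2),\qquad \ln(R_k/k)+\ln\ln T_k\sim\ln R_k.\tag{10}
$$

The intervals $I_k\subseteq(T_k,2T_k]$, $k\ge k_0$, are disjoint. Put $\varphi_n:=K_k/W_n$ if $n\in I_k$ for some $k\ge k_0$ and $W_n\ge a_k$. Otherwise put $\varphi_n:=0$. Define the scores by

$$
\alpha_{n,i}:=1+\varphi_n\,(W_n/n-Z_i).
$$

Since $\varphi_n\in[0,1/2]$ depends only on $n$ and $W_n$, this is an admissible nonconformity e-measure bounded by 2. We have

$$
\eta_n=\varphi_n(W_n/n-Z_n),\qquad\mathbb E(\eta_n^2\mid\mathcal F_{n+1})=\varphi_n^2(1-W_n^2/n^2)\le1/4.\tag{11}
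$$

From now on $k$ is large, and we usually omit the subscript $k$.

*The expected variance.* By (9) and (11), $s_T^2\le T_{k-1}/2\le2K^2/k^2$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, from some $k$ on,

$$
|S_T|\le K,\qquad A_T\le K^2.\tag{12}
$$

As $\mathbb P(W_n=x)\le n^{-1/2}$, the contribution of $I_k$ to the expected variance is at most

$$
\frac{b^2}{\sqrt T}\sum_{x\ge a}\frac{K^2}{x^2}\le\frac{2K^2b}{ka}\le\frac{3K^2R}k .
$$

Since also $s_N^2\le N/4$,

$$
B_N\le\min(4K^2R/k,\;T)\quad\text{for }N\in I_k.\tag{13}
$$

*Descents occur infinitely often.* Let $G_k$ be the event that $W_T\in[b,2b]$ and $W_n=a$ for some $n\in I_k$. It is determined by the first $2T_k$ tosses. By Chebyshev's inequality, (9), and the Borel–Cantelli lemma, almost surely $|W_{2T_{k-1}}|\le\sqrt T$ from some $k$ on.

Condition on the first $2T_{k-1}$ tosses, and suppose this inequality holds. By the de Moivre–Laplace local theorem, $W_T\in[b,2b]$ with probability at least a positive constant times $b/\sqrt T\sim1/k$. Independently, the walk falls by at least $2b$ in the next $b^2$ steps with probability bounded away from 0, in which case it visits $a$. So the conditional probabilities of the $G_k$ have an infinite sum almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $G_k$ occur almost surely.

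In the rest of the proof $k\to\infty$ along these indices, and $\tau$ is the first $n\in I_k$ with $W_n=a$.

*The gain during a descent.* For $T<n\le\tau$ we have $W_n\ge a$, and so

$$
1+\frac{\eta_n}K=\frac{W_{n-1}}{W_n}+\frac1n\ge\frac{W_{n-1}}{W_n}.
$$

Since $|\eta_n|/K\le1/K\to0$, multiplying these inequalities gives

$$
\ln R\le\ln\frac{W_T}{W_\tau}\le\sum_{n=T+1}^\tau\ln\Bigl(1+\frac{\eta_n}K\Bigr)\le\frac{S_\tau-S_T}K-\frac{1-o(1)}{2K^2}\sum_{n=T+1}^\tau\eta_n^2 .
$$

As $W_n/n\to0$ almost surely, (11) shows that the last sum is $(1+o(1))(A_\tau-A_T)$. By (12) and $R\to\infty$,

$$
S_\tau\ge(1-o(1))\Bigl(K\ln R+\frac{A_\tau}{2K}\Bigr).
$$

In particular, $\sup_NS_N=\infty$ almost surely, and so $s_N\to\infty$ by the first statement of Lemma 9. We may therefore use (5) and (7). By (7), (10), and (13),

$$
V_\tau-A_\tau=o(V_\tau+K^2).\tag{14}
$$

Writing $u:=V_\tau/(2K^2\ln R)$, we obtain

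$$
S_\tau\ge(1-o(1))(1+u)K\ln R.\tag{15}
$$

*Comparison with the upper bound.* By (6), (13), and (10),

$$
V_\tau L_\tau\le(V_\tau+K^2)\bigl(\ln(4R/k)+\ln\ln T\bigr)=(1+o(1))(V_\tau+K^2)\ln R .
$$

Hence

$$
\sqrt{2V_\tau L_\tau}\le\bigl(2\sqrt u+o(1+u)\bigr)K\ln R.\tag{16}
$$

Together, (5), (15), and (16) give $(1-\sqrt u)^2=o(1+u)$, that is, $u\to1$. The same three inequalities and (14) now yield

$$
S_\tau\sim\sqrt{2V_\tau L_\tau}\sim2K\ln R,\qquad A_\tau\sim V_\tau\sim2K^2\ln R,\qquad L_\tau\sim\ln R .
$$

Being monotone, $A_N$ tends to infinity.

In case (i), by (13) and $V_\tau\ge K^2$, the two terms of $L_\tau$ are at most $(\rho+o(1))\ln k$ and $(1+o(1))\ln k$. Their sum is asymptotic to $(1+\rho)\ln k$, so their ratio tends to $\rho$. In case (ii) it remains to note that $K^2=T^{1-2\beta+o(1)}$ and $T<\tau\le2T$. ∎

*Remark 5.* The last proposition of [14, Appendix A] asserts that $\limsup_NS_N/\sqrt{2A_N\ln\ln A_N}=1$ a.s. for bounded backward differences with $A_N\to\infty$ a.s. In case (ii) of Theorem 4 this upper limit is infinite. The argument suggested there uses the first times at which $A_N$ reaches given levels, and these need not be stopping times when time runs backwards. Corollary 2 gives a corrected upper bound.

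*Remark 6.* For the predictors in case (ii), the $L_N$ of Theorem 1(b) with $B_N=N^2\vee16$ is asymptotic to $(1/2+\beta)\ln N$ along the same sequence. Letting $\beta\to1/2$, we see that for conformal e-predictors the best constant in (5) in case (b) lies in $[2^{-1/2},1]$. We do not know its exact value.

For general backward differences with $\eta_n\ge-1$ the best constant is 1. To see this, fix $q,\epsilon\in(0,1)$. For each large $T=2^{k!}$ set

$$
J:=\lceil T^q\rceil,\qquad\mu:=\lceil\ln^2T\rceil,\qquad x:=\sqrt{2(1-\epsilon)(1-q)\ln T}.
$$

Place $T^{1-q+o(1)}$ disjoint windows of length $J\mu$ in $(T/2,T]$. Going through them from right to left, let $1+\eta_n$ be $J$ with probability $1/J$ and 0 otherwise, independently. Stop after the first window in which the number of $J$s lies in $[\mu+x\sqrt\mu,\mu+2x\sqrt\mu]$. Set all other $\eta_n$ to 0, and let $\mathcal F_n:=\sigma(\eta_n,\eta_{n+1},\dots)$.

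By Stirling's formula, a window has this property with probability $e^{-(1+o(1))x^2/2}$. So, almost surely, we stop for all large $k$. The indices $n\le T/2$ contribute at most $T^{o(1)}$ to $|S_N|$ and $V_N$. Therefore, at the right end $N$ of the stopping window,

$$
S_N\ge(1-o(1))Jx\sqrt\mu,\qquad V_N\sim J^2\mu,\qquad L_N\sim(1-q)\ln T,
$$

and the upper limit in (5) is at least $\sqrt{1-\epsilon}$.

## 5 Strong law of large numbers for conformal e-predictors

We now ask how far the long-run average of the e-values can exceed 1. The answer is governed by the random variable

$$
c^*:=\limsup_{n\to\infty}\frac{E_n\ln\ln n}n\in[0,\infty].
$$

The scale $n/\ln\ln n$ is familiar from Prokhorov's work on independent summands [11], and the proof below uses classical exponential bounds. Set

$$
g_\theta(t):=\frac{e^{\theta t}-1}t,\qquad\Lambda(\theta):=\int_0^1g_\theta(t)\,\mathrm dt,\qquad h(c):=\inf_{\theta>0}\frac{c+\Lambda(\theta)}\theta .
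$$

Since $\Lambda(\theta)=\theta+\theta^2/4+\cdots$, we have $h(0)=1$ and $h(c)\ge1+\sqrt c$. The function $h$ is nondecreasing and upper semicontinuous, and hence right-continuous.

**Theorem 7.** *For any conformal e-predictor, almost surely,*

$$
\limsup_{N\to\infty}\frac1N\sum_{n=1}^NE_n\le h(c^*)\tag{17}
$$

*and*

$$
\limsup_{N\to\infty}\frac{\ln\ln\ln N}{N\ln\ln N}\sum_{n=1}^NE_n\le1.\tag{18}
$$

*Now let the observations be independent and uniform on $[0,1]$. For every $c\in(0,\infty)$, some admissible predictor has $c^*=c$ and equality in (17) almost surely. Some admissible predictor has equality in (18) almost surely.*

Thus boundedness in the strong law of [14] can be replaced by the condition $E_n=o(n/\ln\ln n)$ on the realized e-values, but not by $E_n=O(n/\ln\ln n)$.

*Proof.* Fix $c>0$. For $n\ge16$ set $C_n:=cn/\ln\ln n$ and $E_n':=E_n\wedge C_n$. By convexity, for $\lambda>0$,

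$$
\mathbb E(e^{\lambda E_n'}\mid\mathcal F_{n+1})\le1+\frac{e^{\lambda C_n}-1}{C_n}.
$$

Take $\lambda:=\theta/C_N$ and condition successively. Since $C_n/C_N-n/N\to0$ uniformly in $n\in[16,N]$,

$$
\ln\mathbb E\exp\Bigl(\frac\theta{C_N}\sum_{n=16}^NE_n'\Bigr)\le\frac1{C_N}\sum_{n=16}^Ng_\theta\Bigl(\frac{C_n}{C_N}\Bigr)=\frac{\Lambda(\theta)+o(1)}c\ln\ln N.\tag{19}
$$

If $x>h(c)$, some $\theta>0$ satisfies $\theta x-\Lambda(\theta)>c$. By Markov's inequality, the probabilities $\mathbb P(\sum_{n=16}^NE'_n\ge xN)$ are then summable along $N=\lceil r^k\rceil$ for every $r>1$. The sums are monotone in $N$, so letting $r\downarrow1$ and $x\downarrow h(c)$ gives $\limsup_NN^{-1}\sum_{n=16}^NE_n'\le h(c)$ a.s. On the event $c^*<c$ we have $E_n'=E_n$ from some $n$ on. Letting a rational $c$ decrease to $c^*$ proves (17).

The same convexity argument with the bound $E_n\le N$ gives $\mathbb E\exp(\theta N^{-1}\sum_{n\le N}E_n)\le\exp(e^\theta-1)$. Hence $\mathbb P(\sum_{n\le N}E_n\ge xN)\le(e/x)^x$ for $x>1$. For $x:=(1+\epsilon)\ln\ln N/\ln\ln\ln N$ this bound is $(\ln N)^{-1-\epsilon+o(1)}$, and (18) follows as before.

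For the examples, give the score $n/m_n$ to the $m_n$ largest of the first $n$ observations and 0 to the others. In case of ties, let all scores be 1. The rank of $Z_n$ among $Z_1,\dots,Z_n$ is uniform, and these ranks are independent [12]. So the $E_n$ are independent, and $E_n=n/m_n$ with probability $m_n/n$.

First let $m_n:=\lceil c^{-1}\ln\ln n\rceil$ for large $n$, and $m_n:=1$ for the remaining $n$. Then $n/m_n\sim C_n$, and $c^*=c$ a.s. by the second Borel–Cantelli lemma. Fix an integer $r\ge3$. For $N=r^k$ set

$$
X_N:=\frac1N\sum_{N/r<n\le N}E_n,\qquad\nu_N:=\frac{\ln\ln N}c .
$$

By independence, the computation in (19) now gives, for every real $\theta$,

$$
\nu_N^{-1}\ln\mathbb Ee^{\theta\nu_NX_N}\to\Lambda_r(\theta):=\int_{1/r}^1g_\theta(t)\,\mathrm dt .
$$

The limit is finite and differentiable. Therefore the Gärtner–Ellis theorem [5, Theorem 2.3.6] gives, whenever $x'<x$,

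$$
\liminf\nu_N^{-1}\ln\mathbb P(X_N>x')\ge-\sup_{\theta}\bigl(\theta x-\Lambda_r(\theta)\bigr).
$$

Take $x:=(1-1/r)h(c)$. For $\theta>0$ the function $g_\theta$ is increasing, so $\Lambda_r(\theta)\ge(1-1/r)\Lambda(\theta)$ and $\theta x-\Lambda_r(\theta)\le(1-1/r)c$. For $\theta\le0$ we have $g_\theta\ge\theta$, so $\theta x-\Lambda_r(\theta)\le0$. Consequently,

$$
\mathbb P\bigl(X_{r^k}>(1-2/r)h(c)\bigr)\ge k^{-1+1/r+o(1)}.
$$

These events are independent, so infinitely many of them occur almost surely. Letting $r\to\infty$ gives equality in (17).

Finally, let $m_n:=1$ for all $n$; this is the unbounded example of [14, Sect. 3]. Take $\epsilon\in(0,1/2)$, $N=2^k$, and $j:=\lfloor(1-\epsilon)\ln\ln N/\ln\ln\ln N\rfloor$. The interval $((1-\epsilon)N,N]$ contains $M\ge\epsilon N$ integers, and the product of $1-1/n$ over them is at least $1/2$. So exactly $j$ of them have $E_n=n$ with probability at least

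$$
\frac12\binom MjN^{-j}\ge\frac12\Bigl(\frac\epsilon j\Bigr)^j=k^{-1+\epsilon+o(1)}.
$$

These events are independent, and on each of them $\sum_{n\le N}E_n\ge(1-\epsilon)jN$. Letting $\epsilon\downarrow0$ gives equality in (18). ∎

## 6 Conclusion

Boundedness is not needed for a precise description of the validity of conformal e-prediction in the time domain:

1. Every conformal e-predictor satisfies the time-uniform bound (4), which has a version computable from the data.
2. Reversing time costs the term $\ln^+(s_N^2/V_N)$ in the self-normalized law of the iterated logarithm. Conformal e-predictors can incur this cost in full.
3. The long-run average of the e-values is at most $h(c^*)$, and its fastest possible growth is $\ln\ln N/\ln\ln\ln N$.

Two questions remain open. One is the best constant for conformal e-predictors in the observable bound (Remark 6). The other is the best coefficient of $\ln H_N$ in (4), which we have not tried to optimize.

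## A A substitute for Ville's inequality

Products of conformal e-values need not satisfy Ville's inequality [15]. To control their maximum we run the CUSUM recursion backwards in time. Reversing change-detection procedures for conformal e-values is an idea of [13], and exponential moments of the CUSUM process with independent increments are studied in [1]. Here we need a bound in terms of the accumulated variance rather than the number of steps.

**Lemma 8.** *Let $y_1,\dots,y_n$ be integrable, with $y_i$ being $\mathcal F_i$-measurable and $\mathbb E(e^{y_i}\mid\mathcal F_{i+1})\le1$. Set $Y_m:=y_1+\dots+y_m$ and $Y_0:=0$. Then*

$$
\mathbb E\max_{0\le m\le n}e^{Y_m}\le1+\min\Bigl(\mathbb E\max_{0\le m\le n}(Y_m-Y_n),\ \sum_{i=1}^n\mathbb E(1-e^{y_i})^+\Bigr).
$$

*Proof.* Put $X_{n+1}:=0$ and, for $i=n,\dots,1$,

$$
X_i:=(X_{i+1}+y_i)^+,\qquad r_i:=(X_{i+1}+y_i)^- .
$$

Then $X_i$ is $\mathcal F_i$-measurable and $X_1=\max_mY_m$. Considering the two signs of $X_{i+1}+y_i$ separately, we find

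$$
e^{X_i}=e^{X_{i+1}}e^{y_i}+1-e^{-r_i}.
$$

The first term on the right has expectation at most $\mathbb Ee^{X_{i+1}}$. By induction,

$$
\mathbb Ee^{X_1}\le1+\sum_{i=1}^n\mathbb E(1-e^{-r_i}).
$$

The first bound follows from $1-e^{-r_i}\le r_i$ and $\sum_ir_i=X_1-Y_n$. The second follows from $r_i\le y_i^-$. ∎

The first statement of the next lemma is a form of an inequality of Dubins and Schwarz [6].

**Lemma 9.** *Backward differences satisfy $\mathbb E\max_{0\le m\le n}S_m\le s_n$. For all $\lambda\ge0$,*

$$
\mathbb E\max_{0\le m\le n}\exp\Bigl(\lambda S_m-\frac{\lambda^2}2V_m\Bigr)\le1+\lambda s_n+\frac{\lambda^2s_n^2}2.\tag{20}
$$

*If $\eta_i\ge-1$ for all $i$, the left-hand side of (20) is also at most $1+2\lambda n$.*

*Proof.* Put $U_{n+1}:=0$ and $U_i:=(U_{i+1}+\eta_i)^+$, so that $U_1=\max_mS_m$. As $U_{i+1}$ is $\mathcal F_{i+1}$-measurable, $\mathbb EU_i^2\le\mathbb EU_{i+1}^2+\mathbb E\eta_i^2$. Hence $\mathbb EU_1\le s_n$.

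For all real $x$,

$$
\exp\bigl(x-(x^+)^2/2\bigr)\le1+x+(x^-)^2/2 .
$$

Indeed, for $x\ge0$ this is $x-x^2/2\le\ln(1+x)$, and for $x\le0$ it is $e^x\le1+x+x^2/2$. Taking $x:=\lambda\eta_i$ and conditioning on $\mathcal F_{i+1}$, we see that Lemma 8 applies to

$$
y_i:=\lambda\eta_i-\frac{\lambda^2}2(V_i-V_{i-1}).
$$

Here $Y_m-Y_n\le\lambda S_m-\lambda S_n+\lambda^2V_n/2$. Since $\mathbb ES_n=0$ and $\mathbb EV_n=s_n^2$, the first bound of Lemma 8 gives (20).

Now let $\eta_i\ge-1$. It suffices to show that $\mathbb E(1-e^{y_i})^+\le2\lambda$. This is trivial for $\lambda>1$, so let $\lambda\le1$. As $\mathbb E\eta_i^+=\mathbb E\eta_i^-\le1$, the event $\lambda\eta_i>2$ has probability at most $\lambda/2$. Outside this event $\lambda\eta_i-\lambda^2(\eta_i^+)^2/2\ge-\lambda$, so that $y_i\ge-\lambda-\lambda^2/2$ and $1-e^{y_i}\le3\lambda/2$. Adding the two contributions gives $2\lambda$. ∎

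## B Proof of the law of the iterated logarithm

We combine Lemma 9 with two standard devices: Gaussian mixtures over $\lambda$ (see, e.g., [3]) and a union bound over geometric scales (see, e.g., [9]).

*Proof of Theorem 1.* For $c>0$ set

$$
M_N(c):=1_{\{S_N>0\}}\sqrt{\frac c{c+V_N}}\exp\frac{S_N^2}{2(c+V_N)} .
$$

Without the indicator, this is the average of $\exp(\lambda S_N-\lambda^2V_N/2)$ over a centred Gaussian $\lambda$ with variance $1/c$. When $S_N>0$, replacing $\lambda$ by $|\lambda|$ can only increase the average. By Lemma 9, $\mathbb E\max_{N\le n}M_N(c)$ is therefore at most $1+s_n/\sqrt c+s_n^2/(2c)$ in case (a), and at most $1+2n/\sqrt c$ in case (b).

The set $\{N:B_N\le b\}$ is an initial segment of the positive integers. Using monotone convergence if it is infinite, and interpreting empty suprema as 0, we obtain in both cases

$$
\mathbb E\sup_{N:B_N\le b}M_N(c)\le3\max\bigl(1,(b/c)^\gamma\bigr).\tag{21}
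$$

We also have

$$
\mathbb E\sup_{N:B_N\le b}V_N^\gamma\le2b^\gamma.\tag{22}
$$

In case (a) this follows from $\mathbb EV_N=s_N^2$. In case (b) it follows from $\sqrt{V_N}\le\sum_{n\le N}\eta_n^++\sqrt N$ and $\mathbb E\eta_n^+\le1$.

For integers $k\ge3$ put $t_k:=e^3k\ln^2k/\delta$. Consider the event that, for all $k\ge3$, all $j\in\mathbb Z$, and all $N$ with $B_N\le e^k$,

$$
M_N(e^{k-j})\le t_k(1+j^2)e^{\gamma j^+},\qquad(V_Ne^{-k})^\gamma\le t_k.\tag{23}
$$

By (21), (22), and Markov's inequality, it fails with probability at most

$$
\sum_{k\ge3}\frac1{t_k}\Bigl(2+3\sum_{j\in\mathbb Z}\frac1{1+j^2}\Bigr)\le\frac{2+3\pi\coth\pi}{e^3\ln2}\,\delta<\delta .
$$

Let us check that (4) holds on this event. Fix $N$ with $S_N>0$, so that $V_N>0$, and drop the subscript $N$. Write $D:=\ln^+(B/V)$, $\ell:=\ln\ln B\ge1$, and $d:=\ln(1/\delta)$. Then $H=\gamma D+\ell+d\ge1$.

Take $k:=\lceil\ln B\rceil\ge3$. Since $\ln k\le\ell+1/\ln B\le\ell+0.37\le1.37H$,

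$$
\ln t_k\le d+\ell+2\ln H+4\le5H.\tag{24}
$$

Choose $j$ so that $c:=e^{k-j}$ satisfies $V/(eH)<c\le V/H$. Then

$$
j^+\le D+2+\ln H\le4H.\tag{25}
$$

By the second inequality in (23) and by (24),

$$
j\ge k-\ln V\ge-\gamma^{-1}\ln t_k\ge-10H .
$$

Thus $1+j^2\le101H^2$. Also, $1+V/c\le(1+e)H$. Taking logarithms in the first inequality in (23) and using (24) and (25),

$$
\frac{S^2}{2(V+c)}\le\ln t_k+\ln(1+j^2)+\gamma j^++\frac12\ln\Bigl(1+\frac Vc\Bigr)\le H+\frac{11}2\ln H+12 .
$$

Finally, $V+c\le(1+1/H)V$ and $\frac{11}2\ln H+12\le12H$. Hence

$$
\frac{S^2}{2V}\le H+\frac{11}2\ln H+25,
$$

which is (4).

If $B_N\to\infty$, then $L_N\to\infty$, and (4) implies the inequality in (5). That inequality therefore holds with probability at least $1-\delta$ for every $\delta>0$, and so almost surely. ∎
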